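\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ea}{E_{\mathrm{any}}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tD}{\widetilde{D}}

\begin{document}
\title{The price of measurement disturbance in\\
anytime decoding of classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-commutative union bounds guarantee that the disturbance caused by a
sequential decoder costs nothing in capacity. We show that disturbance can
cost something in the error exponent, and in two settings we determine exactly
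how much. We consider anytime decoding, in which the receiver must announce an
estimate after every channel use, with an error probability that decays
exponentially in the delay. The receiver has unlimited quantum memory. For a
running decision between two full-rank states, the optimal exponent is the
sandwiched R\'enyi analog of the quantum Chernoff exponent, and it is strictly
smaller unless the states commute. For a stream of bits at a rate sufficiently
close to capacity, we bound the anytime exponent by a sandwiched expression
strictly below the random coding exponent $E_r$. This bound applies to channels
with two non-commuting outputs, and to channels whose outputs have linearly
independent, pairwise non-orthogonal supports. When the outputs of such a
channel are pure, as for finite constellations of coherent states, a
sequential decoder attains the bound. The optimal exponent at these rates $R$
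is then the solution of $\alpha=E_r(R+\alpha)$, even though any one
announcement, made alone, could have exponent $E_r(R)$.

\medskip\noindent\textbf{Keywords:} sequential decoding, anytime reliability,
measurement disturbance, sandwiched R\'enyi divergence, tree codes
\end{abstract}

\section{Introduction}

The capacity of a classical-quantum channel was determined by Holevo,
Schumacher, and Westmoreland \cite{Hol98,SW97}, using one collective
measurement on the whole codeword. The optimal error exponent of such a
measurement is now also known at high rates. It equals the random coding
exponent $E_r(R)$, by the achievability results of \cite{BH98,Ren25,LY25} and
the sphere-packing bound of \cite{Dal13}. For deciding between two states, the
corresponding answer is the quantum Chernoff exponent \cite{Aud07,NS09}.

A receiver can also reach capacity with a long sequence of measurements
\cite{GLM12}. Sen explained this with a non-commutative union bound
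\cite{Sen11}, which Gao later sharpened \cite{Gao15}. Wilde extended Sen's
bound to general measurements, applied it to one-shot coding, and showed how to
approximately restore the state afterwards \cite{Wil13}. All of these bounds
add up the failure probabilities of the individual measurements. They
therefore never promise an error smaller than that of the least reliable
measurement in the sequence.

In real-time communication this is not enough, because the receiver is expected
to correct its earlier mistakes. An \emph{anytime} scheme repeats the following
steps forever:
\begin{enumerate}
\item New bits reach the sender, at a rate of $R$ per step.
\item The sender uses the channel once.
\item The receiver announces an estimate of all bits so far. Its estimate of
the bits that are at least $t$ steps old must be wrong with probability
$O(2^{-\alpha t})$, for every $t$.
\end{enumerate}
The best exponent $\alpha$ is called the anytime reliability. Sahai and Mitter
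showed that reliability of this kind is what one needs to stabilize an unstable
system over a noisy link \cite{SM06}. For classical channels without feedback,
it equals $E_r(R)$ at high rates \cite{Pin67,For74,Sah08}. A classical receiver
can simply decode afresh at each step. A quantum receiver must make each new
estimate from whatever its earlier measurements have left, even in the rare
cases when those measurements failed. This raises three questions:
\begin{enumerate}
\item Can a running decision between two states attain the Chernoff exponent?
\item Can an anytime receiver attain $E_r(R)$?
\item If not, what is the best exponent, and is disturbance the cause of the
loss?
\end{enumerate}

Our answers, which allow the receiver unlimited quantum memory, are as follows.
\begin{enumerate}
\item For two full-rank states, the optimal exponent is obtained from the
Chernoff exponent by replacing the Petz R\'enyi divergence with the sandwiched
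one. It is strictly smaller unless the states commute
(Theorem~\ref{thm:two}).

\item Suppose that the channel has two non-commuting outputs, or that its
outputs have linearly independent, pairwise non-orthogonal supports. At all
rates sufficiently close to capacity, the anytime reliability is at most a
sandwiched exponent $\tE(R)<E_r(R)$ (Theorem~\ref{thm:converse}).

\item If in addition the outputs are pure, then at these rates the anytime
reliability equals $\tE(R)$, which is the unique solution of
\begin{equation}\label{eq:fixed}
\alpha=E_r(R+\alpha)
\end{equation}
(Corollary~\ref{cor:exact}). Thus each bit of reliability costs one extra bit
of rate. Disturbance is the cause: there are codes for which every announcement
separately can be made with an exponent arbitrarily close to $E_r(R)$
(Theorem~\ref{thm:code}).
\end{enumerate}

To our knowledge, the anytime reliability had not been determined for any
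channel whose optimal signal states fail to commute. Sandwiched divergences of
order between $1/2$ and $1$ are known to arise as regularized measured
divergences \cite{HT16,MH23} and in strong converse exponents \cite{LYao24}. A
different requirement, that the code be designed without knowledge of the
channel, was recently shown to reduce the block error exponent \cite{WHMC26}.

Section~\ref{sec:review} fixes definitions, and Section~\ref{sec:tilt}
constructs the states used in both converse proofs. The remaining three
sections treat the three questions in turn.

\section{Review}\label{sec:review}

\subsection{Error exponents}

Logarithms are to base two. A classical-quantum channel $W:x\to\rho_x$ has a
finite input alphabet $\cX$ and an output space of finite dimension $d$, which
we take to be spanned by the supports of the $\rho_x$. Its capacity is
$C=\min_\sigma\max_xD(\rho_x\|\sigma)$, and its random coding exponent is
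\[
E_r(R)\equiv\max_{0\le s\le1}\,[E_0(s)-sR],\qquad
E_0(s)\equiv-\log\min_p\Tr\Big(\sum_xp(x)\rho_x^{1/(1+s)}\Big)^{1+s}.
\]
For $0<s\le1$, the sandwiched R\'enyi divergence \cite{MDSFT13,WWY14} of order
$1/(1+s)$ is defined by
\begin{equation}\label{eq:f}
s\,\tD_{1/(1+s)}(\rho\|\sigma)=f(s;\rho,\sigma)\equiv
-(1+s)\log\Tr\big(\sigma^{s/2}\rho\,\sigma^{s/2}\big)^{1/(1+s)}.
\end{equation}
The divergence is non-increasing in $s$, tends to $D(\rho\|\sigma)$ as
$s\to0$, and is convex in $\sigma$ \cite{MDSFT13,FL13}. The
Araki--Lieb--Thirring inequality states that
\begin{equation}\label{eq:alt}
\Tr\big(\sigma^{s/2}\rho\,\sigma^{s/2}\big)^{1/(1+s)}\ge
\Tr\rho^{1/(1+s)}\sigma^{s/(1+s)},
\end{equation}
and it is strict unless $\rho$ and $\sigma$ commute \cite{Hia94}. We set
$\tC(0)\equiv C$ and
\[
\tC(s)\equiv\min_\sigma\max_x\tD_{1/(1+s)}(\rho_x\|\sigma),\qquad
\tE(R)\equiv\max_{0\le s\le1}s\,[\tC(s)-R].
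\]

Suppose that the outputs $\rho_x=|\psi_x\rangle\langle\psi_x|$ are pure. Write
$\sigma_p\equiv\sum_xp(x)\rho_x$ and
$H_a(\sigma)\equiv\frac1{1-a}\log\Tr\sigma^a$. Then
\begin{equation}\label{eq:pure}
E_0(s)=s\max_pH_{1+s}(\sigma_p),\qquad \tC(s)=\max_pH_{1/(1-s)}(\sigma_p).
\end{equation}
The second formula holds because the minimax theorem and H\"older's inequality
give $\max_\sigma\min_p\Tr\sigma_p\sigma^s=\min_p\|\sigma_p\|_{1/(1-s)}$.

\subsection{Anytime reliability}

Fix a rate $R>0$. The source is a sequence of independent uniform bits, and the
channel input at time $n$ is a function of the first $\lfloor nR\rfloor$ of
them. There is no feedback, but shared randomness is allowed. At time $n$, the
receiver applies an arbitrary instrument to its memory and the new output. The
classical outcome is an estimate of the first $\lfloor nR\rfloor$ bits, and the
quantum output, of any size, is the new memory. The scheme has \emph{exponent}
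$\alpha$ if there is a constant $K$ such that, for all $j\le n$,
\begin{equation}\label{eq:anytime}
\Pr\{\text{the estimate at time $n$ errs in one of the first
$\lfloor jR\rfloor$ bits}\}\le K\,2^{-\alpha(n-j)}.
\end{equation}
The anytime reliability $\Ea(R)$ is the supremum of these exponents.

\subsection{Fidelity, pinching, and the union bound}

For positive operators, let $F(A,B)\equiv\|\sqrt A\sqrt B\|_1$. This is
multiplicative under tensor products and does not decrease under channels. In
each argument it is monotone, subadditive, and homogeneous of degree $1/2$.
Also, $F(A,B)\le\sqrt{\Tr A\,\Tr B}$. It follows that if
$\{\mathcal A,\mathcal B\}$ is a two-outcome instrument, then
\begin{equation}\label{eq:leak}
F(\mathcal A(A),\mathcal A(B))\ge
F(A,B)-\sqrt{\Tr\mathcal B(A)\,\Tr\mathcal B(B)}.
\end{equation}

Let $\cP$ be the pinching onto the eigenspaces of $\sigma^{\otimes v}$, of
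which there are $\nu\le(v+1)^d$. This map is an average of $\nu$ conjugations
by unitaries that are functions of $\sigma^{\otimes v}$. Subadditivity
therefore gives
\begin{equation}\label{eq:pinch}
F(A,B)\ge\nu^{-1/2}F(\cP(A),B)\qquad\text{whenever }\cP(B)=B.
\end{equation}
The same holds when $\cP$ acts on one factor of a larger system.

Finally, we recall Gao's form of the non-commutative union bound \cite{Gao15}.
For a state $\rho$ and projectors $\Pi_1,\ldots,\Pi_m$,
\begin{equation}\label{eq:gao}
1-\Tr\Pi_m\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_m\le4\sum_i\Tr(I-\Pi_i)\rho.
\end{equation}

\section{Tilted states}\label{sec:tilt}

Fix a full-rank state $\sigma$ and a distribution $P$ on $\cX$. For
$0\le s\le1$, define
\begin{equation}\label{eq:tau}
f(s)\equiv\sum_xP(x)f(s;\rho_x,\sigma),\qquad
\tau_x\equiv\frac{(\sigma^{s/2}\rho_x\sigma^{s/2})^{1/(1+s)}}
{\Tr(\sigma^{s/2}\rho_x\sigma^{s/2})^{1/(1+s)}}.
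\end{equation}
We have $f(s;\rho,\sigma)=-\log\|\rho^{1/2}\sigma^s\rho^{1/2}\|_{1/(1+s)}$, so
H\"older's inequality shows that $f$ is concave. It is smooth because the ranks
involved do not depend on $s$, and differentiating \eqref{eq:f} gives
\begin{equation}\label{eq:fprime}
f'(s)=\sum_xP(x)D(\tau_x\|\sigma).
\end{equation}
For a word $\mathbf x\in\cX^v$, let $\rho_{\mathbf x}$ and $\tau_{\mathbf x}$
denote the product states. The next lemma is a variant of the usual pinching
argument (compare \cite{HT16,LYao24}).

\begin{lemma}\label{lem:tilt}
Fix $c,\zeta>0$. Let $\sigma\ge cI$, let $0\le s\le1$, and let
$\mathbf x\in\cX^v$ have type $P$. For large $v$, there is a state
$\omega_{\mathbf x}=\cP(\omega_{\mathbf x})$ such that
\[
\cP(\rho_{\mathbf x})\ge2^{-v[f(s)-sf'(s)+3\zeta]}\,\omega_{\mathbf x},\qquad
\omega_{\mathbf x}\le2^{v[f'(s)+3\zeta]}\sigma^{\otimes v},\qquad
\|\omega_{\mathbf x}-\cP(\tau_{\mathbf x})\|_1=o(1).
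\]
The threshold for $v$ and the $o(1)$ term are uniform in $\sigma$, $s$, and
$\mathbf x$.
\end{lemma}

\begin{proof}
Let $H\equiv\sum_xP(x)H(\tau_x)$ and $G\equiv-\sum_xP(x)\Tr\tau_x\log\sigma$,
so that $G-H=f'(s)$. Write $\Sigma\equiv\sigma^{\otimes v}$. Let $T$ be the
spectral projector of $\tau_{\mathbf x}$ for the eigenvalues between
$2^{-v(H\pm\zeta)}$, and let $\Pi$ be that of $\Sigma$ for the eigenvalues
between $2^{-v(G\pm\zeta)}$. The operator
$\widetilde\omega\equiv\Pi\,\cP(T\tau_{\mathbf x})$ satisfies
$0\le\widetilde\omega\le\cP(\tau_{\mathbf x})$. Its trace is $1-o(1)$ by
Chebyshev's inequality, as the variances per letter are bounded in terms of $c$
and $d$. By \eqref{eq:tau},
\[
\rho_{\mathbf x}=2^{-vf(s)}\,\Sigma^{-s/2}\tau_{\mathbf x}^{1+s}\Sigma^{-s/2}
\ge2^{-v[f(s)+s(H+\zeta)]}\,\Sigma^{-s/2}\,T\tau_{\mathbf x}\,\Sigma^{-s/2}.
\]
Pinching and then discarding the blocks outside $\Pi$ gives
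$\cP(\rho_{\mathbf x})\ge2^{-v[f(s)-sf'(s)+2\zeta]}\widetilde\omega$. Also,
$\widetilde\omega\le2^{-v(H-\zeta)}\Pi\le2^{v[f'(s)+2\zeta]}\Sigma$. Now
normalize $\widetilde\omega$.
\end{proof}

\section{A running decision between two states}

We begin with a single bit sent by repetition. Copies of $\rho_0$ or of
$\rho_1$ arrive one at a time, and after each copy the receiver announces a
guess. It has exponent $\alpha$ if, under either hypothesis and for all $n$,
the $n$th guess is wrong with probability at most $K2^{-\alpha n}$.

\begin{theorem}\label{thm:two}
For full-rank states $\rho_0$ and $\rho_1$, the supremum of the attainable
exponents is
\[
\xi\equiv\max_{0\le s\le1}
\frac{\max\{f(s;\rho_0,\rho_1),\,f(s;\rho_1,\rho_0)\}}{1+s}.
\]
If the states do not commute, then $\xi$ is strictly less than the Chernoff
exponent $-\log\min_{0\le t\le1}\Tr\rho_0^t\rho_1^{1-t}$.
\end{theorem}

\begin{proof}
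For distinct states the maximum is attained at some $s>0$, so the last
statement follows from the strict form of \eqref{eq:alt}. Below we write
$\rho\equiv\rho_0$, $\sigma\equiv\rho_1$, and $f(s)\equiv f(s;\rho,\sigma)$.
Every step also applies with the two states exchanged.

For achievability, measure each group of $v$ copies in a joint eigenbasis of
$\cP(\rho^{\otimes v})$ and $\sigma^{\otimes v}$, and announce the more likely
hypothesis. Let $\beta\equiv1/(1+s)$. After $m$ groups, both error
probabilities are at most the $m$th power of
\[
\Tr\cP(\rho^{\otimes v})^\beta(\sigma^{\otimes v})^{1-\beta}
\le\nu^{1-\beta}\,2^{-vf(s)/(1+s)}.
\]
This inequality follows by writing $\cP$ as an average of conjugations and
using the subadditivity of $A\mapsto\Tr A^\beta$. Taking $v$ large attains
every exponent below $\xi$.

For the converse, suppose that a receiver has exponent $\alpha>\xi$. Let $s$
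maximize $f(s)-s\xi$ on $[0,1]$. The maximum is at most $\xi$. If $s<1$, then
$f'(s)\le\xi$ and $sf'(s)=s\xi$. If $s=1$, then $f'(1)\ge\xi$ and
$f(1)\le2\xi$. In either case,
\[
f(s)-sf'(s)\le\xi,\qquad f(s)-sf'(s)+f'(s)\le2\xi.
\]
Lemma~\ref{lem:tilt} and \eqref{eq:pinch} thus provide an integer $v$, a state
$\omega$, and numbers $a,r$ with
\[
F(\rho^{\otimes v},\omega)\ge2^{-av/2},\qquad
\omega\le2^{rv}\sigma^{\otimes v},\qquad a<\alpha,\qquad a+r<2\alpha.
\]
Fix $n$. Let $\cM_i$ be the completely positive map that runs the receiver up
to time $n+iv$ and keeps the branch in which it announces $1$ at all of the
times $n,n+v,\ldots,n+iv$. Set
\[
\Phi_i\equiv F\big(\cM_i(\rho^{\otimes(n+iv)}),\,
\cM_i(\sigma^{\otimes n}\otimes\omega^{\otimes i})\big).
\]
In the branch discarded at step $i\ge1$, the receiver announces $1$ at time
$n+(i-1)v$ and $0$ at time $n+iv$. This branch contains an error under
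\emph{both} hypotheses. Hence \eqref{eq:leak} gives
\[
\Phi_i\ge2^{-av/2}\Phi_{i-1}-K\,2^{-\alpha(n+(i-1)v)}\,2^{riv/2}.
\]
Multiply by $2^{aiv/2}$ and sum over $i\ge1$. The subtracted terms are summable
because $a+r<2\alpha$. Moreover $2^{aiv/2}\Phi_i\to0$, because
$\Phi_i^2\le K2^{-\alpha iv}$ and $a<\alpha$. Therefore
$\Phi_0\le K'2^{-\alpha n}$, with $K'$ independent of $n$.

The same kind of bound holds for the branch that announces $0$ at time $n$.
Adding the two and using the monotonicity of the fidelity, we find that
$F(\rho,\sigma)^n=O(2^{-\alpha n})$. This is impossible, since
$-\log F(\rho,\sigma)=f(1)/2\le\xi<\alpha$.
\end{proof}

\begin{remark}
The receiver used for achievability measures each group completely and keeps
only classical data. Thus no way of making the announcements gently, or of
trying to undo them afterwards, improves the exponent.
\end{remark}

\section{A converse at positive rates}

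We consider two families of channels with at least two inputs:
\begin{itemize}
\item[(A)] There are two inputs, and $\rho_0$ and $\rho_1$ do not commute.
\item[(B)] The supports of the $\rho_x$ are linearly independent subspaces, and
no two are orthogonal.
\end{itemize}
Every finite constellation of distinct coherent states belongs to (B).

\begin{lemma}\label{lem:family}
For a channel in \emph{(A)} or \emph{(B)}:
\begin{itemize}
\item[(i)] The $\rho_x$ have purifications whose overlaps $\gamma(x,y)$ are
real and satisfy $\gamma(x,y)>\Tr\sqrt{\rho_x}\sqrt{\rho_y}$ for all $x\ne y$.
\item[(ii)] For $0<s\le1$, we have $s\tC(s)<E_0(s)$. Consequently
$\tC(s)<C$, and $\tE(R)<E_r(R)$ for all $R<C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In case (A), Uhlmann's theorem gives the overlap
$\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$. This exceeds the trace of
$\sqrt{\rho_0}\sqrt{\rho_1}$, because that operator is not Hermitian.

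In case (B), let $\Pi_x$ be the support projectors. By linear independence, the
block matrix $(\Pi_y\Pi_x)_{y,x}$ is positive definite on the direct sum of the
supports. It remains so when its off-diagonal blocks are multiplied by
$1+\eta$, for a small $\eta>0$. Factor the resulting matrix as
$(V_y^\dagger V_x)_{y,x}$. Each $V_x$ is an isometry on the support of
$\rho_x$, so $\sqrt{\rho_x}V_x^\dagger$, regarded as a vector, purifies
$\rho_x$. The overlaps of these vectors are
$(1+\eta)\Tr\sqrt{\rho_x}\sqrt{\rho_y}$, and these traces are positive.

(ii) Let $p$ be optimal for $E_0(s)$, and put
$S\equiv\sum_xp(x)\rho_x^{1/(1+s)}$. By the strict convexity of
$S\mapsto\Tr S^{1+s}$, the distribution $p$ is not a point mass. No $\rho_x$
commutes with $S$. This is clear in case (A). In case (B), commutation would
put the range of $S\Pi_x$ inside the support of $\rho_x$. Linear independence
would then give $p(y)\rho_y^{1/(1+s)}\Pi_x=0$ for all $y\ne x$, which is false.

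The optimality of $p$ gives $\Tr\rho_x^{1/(1+s)}S^s\ge\Tr S^{1+s}$ for every
$x$. With $\sigma\propto S^{1+s}$, the strict form of \eqref{eq:alt} turns this
into $f(s;\rho_x,\sigma)<E_0(s)$ for every $x$. The consequences follow from
the standard facts that $E_0(s)\le sC$ and that $E_r(R)>0$ for $R<C$.
\end{proof}

\begin{lemma}\label{lem:test}
For a channel in \emph{(A)} or \emph{(B)}, there is an $R_0\in[\tC(1/2),C)$ and
a $c>0$ with the following property. For every $R'>R_0$ and every distribution
$P$, one can choose $\sigma\ge cI$ and $s\in[0,1]$ in \eqref{eq:tau} so that
\[
f'(s)\le R',\qquad f(s)-sf'(s)\le\tE(R'),\qquad
\Tr\sqrt{\tau_x}\sqrt{\tau_y}\le\gamma(x,y)\quad\text{for all }x,y.
\]
\end{lemma}

\begin{proof}
Let $\sigma_s$ attain the minimum in $\tC(s)$. Any limit point $\sigma$ of
$\sigma_s$ as $s\to0$ satisfies $\tD_\beta(\rho_x\|\sigma)\le C$ for all $x$
and all $\beta\in[1/2,1)$, by monotonicity in the order and continuity in
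$\sigma$. Hence $D(\rho_x\|\sigma)\le C$ for all $x$, and $\sigma$ has full
rank. So there are $c>0$ and $s_0\in(0,1/2]$ such that $\sigma_s\ge cI$ for
$s\le s_0$.

As $s\to0$, we have $\tau_x\to\rho_x$ uniformly over $\sigma\ge cI$. By
Lemma~\ref{lem:family}(i), we can decrease $s_0$ so that the third inequality
holds whenever $s\le s_0$ and $\sigma\ge cI$. Put $R_0\equiv\tC(s_0)$, which is
less than $C$ by Lemma~\ref{lem:family}(ii).

The function $f(s)-sR'$ is continuous, concave in $s\in[0,s_0]$, and convex in
the state $\sigma\ge cI$. It therefore has a saddle point $(s,\sigma)$.
Comparison with $(0,\sigma)$ and with $(s,\sigma_s)$ gives
\[
0\le f(s)-sR'\le s[\tC(s)-R']\le\tE(R').
\]
This excludes $s=s_0$. Since $s$ is a maximizer, we get $f'(s)\le R'$ and
$sf'(s)=sR'$.
\end{proof}

\begin{theorem}\label{thm:converse}
For every channel in \emph{(A)} or \emph{(B)}, with $R_0<C$ as in
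Lemma~\ref{lem:test},
\[
\Ea(R)\le\tE(R)<E_r(R)\qquad\text{for all }R_0<R<C.
\]
\end{theorem}

The proof starts like Pinsker's classical converse \cite{Pin67,Sah08}, by
finding a group of bits that cannot be decoded from tilted outputs.
Lemma~\ref{lem:family}(i) converts their residual entropy into a large initial
sum of fidelities. We then follow this sum through the receiver's later
announcements, as in Theorem~\ref{thm:two}.

\begin{proof}
The second inequality is Lemma~\ref{lem:family}(ii). Suppose that some scheme
has exponent $\alpha>\tE(R)$. By continuity, there are $R'\in(R_0,R)$ and $a$
with $\tE(R')<a<\alpha$. Put $\delta\equiv(R-R')/4$, and choose positive
integers $k,L,J$, in this order, such that
\begin{equation}\label{eq:constants}
\delta k>a,\qquad L(\alpha-a)\ge kR,\qquad \delta Jk>LR'.
\end{equation}
Consider the first $Jk+L$ \emph{segments} of $v$ channel uses each, where
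$v\to\infty$. For $1\le j\le J$, let $M_j$ denote the bits that arrive during
the $j$th group of $k$ segments.

\emph{Step 1: bits that cannot be decoded.} Let $U$ consist of the shared
randomness and the types of the inputs in all segments. For each segment, apply
Lemma~\ref{lem:test} to its type, and let $T$ be the system that holds the
tilted states $\tau_{\mathbf x}$ of all segments. The types have entropy
$O(\log v)$. Given $U$, the system $T$ carries at most $(Jk+L)vR'$ bits of
information about the source, by \eqref{eq:fprime}. Hence, for large $v$,
\[
\sum_{j=1}^JH(M_j|UM_1\cdots M_{j-1}T)\ge JkvR-(Jk+L)vR'-O(\log v)
\ge3\delta Jkv.
\]
Fix a $j$ whose term is at least $3\delta kv$, and write $M\equiv M_j$ and
$Z\equiv(U,M_1,\ldots,M_{j-1})$. Since $M$ has at most $kvR+1$ bits, the values
$z$ with
\begin{equation}\label{eq:entropy}
H(M|T,Z=z)\ge2\delta kv
\end{equation}
have total probability at least $\delta/(2R)$.

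Let $B_0$ be the output of the $k$ segments during which $M$ arrives, and let
$B_1,\ldots,B_L$ be the outputs of the next $L$ segments. Let $\varepsilon_i$
be the probability, given $Z=z$, that the estimate of $M$ at the end of $B_i$
is wrong. By \eqref{eq:anytime} and Markov's inequality, some $z$ satisfies
both \eqref{eq:entropy} and
\begin{equation}\label{eq:eps}
\varepsilon_i\le K'2^{-\alpha iv}\qquad(0\le i\le L),
\end{equation}
where $K'\equiv2R(L+2)K/\delta$.

We condition on this $z$ from now on. The inputs before $B_0$ are then fixed,
so the receiver enters $B_0$ in a fixed state. Let $q$ be the distribution of
$M$, and let $X_i$ be the input word for $B_i$. The word $X_0=\mathbf x(M)$ is
a function of $M$. Each segment has a fixed type, and hence a fixed pair
$(s,\sigma)$. Let $\cP_i$ be the corresponding pinching on $B_i$, for $i\ge1$.

Apply Lemma~\ref{lem:tilt} to $B_1,\ldots,B_L$, with $4\zeta=a-\tE(R')$, and
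define
\[
\theta_i^m\equiv\E\big[\rho_{X_0}\otimes\cdots\otimes\rho_{X_i}\otimes
\omega_{X_{i+1}}\otimes\cdots\otimes\omega_{X_L}\,\big|\,M=m\big].
\]
Then
\begin{equation}\label{eq:hybrid}
\cP_i(\theta_i^m)\ge2^{-v(a-\zeta)}\theta_{i-1}^m\qquad(1\le i\le L).
\end{equation}
We can write $\theta_0^m=\rho_{\mathbf x(m)}\otimes\Omega_m$, where $\Omega_m$
is invariant under all the $\cP_i$.

\emph{Step 2: the initial fidelities.} Let
$\chi_m\equiv\tau_{\mathbf x(m)}\otimes\Omega_m$. Up to $o(1)$ in trace norm,
this ensemble is obtained from $T$ by discarding and pinching. By data
processing and the continuity of conditional entropy \cite{AF04}, the entropy
of $M$ given $\chi_M$ is at least $2\delta kv-o(v)\ge\delta kv$. Let $\chi$ be
the joint classical-quantum state and $\bar\chi$ its quantum marginal. The
inequality $D(A\|B)\ge-2\log\Tr\sqrt A\sqrt B$ for a state $A$, followed by the
Cauchy--Schwarz inequality, gives
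\begin{equation}\label{eq:half}
2^{\delta kv}\le2^{-D(\chi\|I\otimes\bar\chi)}
\le\Big(\Tr\sum_m\sqrt{q(m)\chi_m}\sqrt{\bar\chi}\Big)^2
\le\sum_{m,m'}\sqrt{q(m)q(m')}\,\Tr\sqrt{\chi_m}\sqrt{\chi_{m'}}.
\end{equation}
Purify $\theta_0^m$ by a vector $\Psi_m$, using Lemma~\ref{lem:family}(i) for
each letter of $\mathbf x(m)$ and the canonical purification $\sqrt{\Omega_m}$
for the rest. The last inequality of Lemma~\ref{lem:test} implies that
$\langle\Psi_m|\Psi_{m'}\rangle\ge\Tr\sqrt{\chi_m}\sqrt{\chi_{m'}}$. By
\eqref{eq:half}, the vector $\sum_m\sqrt{q(m)}\,\Psi_m$ has norm at least
$2^{\delta kv/2}$. Normalize it, take its marginal on $B_0\cdots B_L$, and
apply all the pinchings $\cP_i$. By monotonicity of the fidelity, the resulting
state $\Theta$ satisfies
\begin{equation}\label{eq:start}
\sum_m\sqrt{q(m)}\,F(\theta_0^m,\Theta)\ge2^{\delta kv/2},\qquad
\cP_i(\Theta)=\Theta.
\end{equation}

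\emph{Step 3: following the receiver.} Let $\cM_i^m$ be the completely positive
map that runs the receiver through $B_0,\ldots,B_i$ and keeps the branch in
which its estimate of $M$ differs from $m$ at the end of each of them. It acts
as the identity on $B_{i+1}\cdots B_L$. Define
\[
\Phi_i\equiv\sum_m\sqrt{q(m)}\,F\big(\cM_i^m(\theta_i^m),\cM_i^m(\Theta)\big).
\]
Let $r_i(m)$ be the probability that the receiver, given the input $\Theta$,
announces $m$ at the end of $B_i$. Since $\Theta$ does not depend on $m$, we
have $\sum_mr_i(m)\le1$. Thus \eqref{eq:leak} and \eqref{eq:start} give
\[
\Phi_0\ge2^{\delta kv/2}-\sum_m\sqrt{q(m)r_0(m)}\ge2^{\delta kv/2}-1.
\]
For $i\ge1$, the map $\cM_{i-1}^m$ commutes with $\cP_i$. By \eqref{eq:pinch}
and \eqref{eq:hybrid}, for large $v$,
\[
F\big(\cM_{i-1}^m(\theta_i^m),\cM_{i-1}^m(\Theta)\big)\ge
2^{-av/2}F\big(\cM_{i-1}^m(\theta_{i-1}^m),\cM_{i-1}^m(\Theta)\big).
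\]
Now run the receiver through $B_i$, and discard the branch in which it
announces $m$ at the end. Under $\Theta$, this branch has probability at most
$r_i(m)$. Under $\theta_i^m$, the receiver has so far seen true channel
outputs, and its estimate at the end of $B_{i-1}$ was wrong. So the probability
of the branch, averaged over $q$, is at most $\varepsilon_{i-1}$. By
\eqref{eq:leak} and the Cauchy--Schwarz inequality,
\[
\Phi_i\ge2^{-av/2}\Phi_{i-1}-\sqrt{\varepsilon_{i-1}}.
\]
At the last step, bounding each fidelity by the traces gives
$\Phi_L\le(2^{kvR+1}\varepsilon_L)^{1/2}$. Unrolling the recursion and using
\eqref{eq:eps} and \eqref{eq:constants}, we obtain
\[
2^{\delta kv/2}-1\le\sum_{i=1}^L2^{aiv/2}\sqrt{\varepsilon_{i-1}}
+2^{aLv/2}\Phi_L\le L\sqrt{K'}\,2^{av/2}+\sqrt{2K'}.
\]
Since $\delta k>a$, this fails for large $v$.
\end{proof}

\section{A sequential decoder for pure-state channels}

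We now construct a receiver whose failures leave a state that we can describe
exactly. It repeatedly attempts unambiguous discrimination
\cite{Che98,DG98} of everything sent since its last success. For block codes,
unambiguous discrimination was considered as a route to capacity in
\cite{TKG13}.

\begin{theorem}\label{thm:code}
Consider any channel with pure outputs. Let $p$ be an input distribution, let
$0<u\le1$, and suppose that $\Delta\equiv H_{1+u}(\sigma_p)-R>0$. For all
positive $\alpha<u\Delta/(1+u)$ and $\alpha_1<u\Delta$, there are a
deterministic encoder and a constant $K$ with the following two properties,
each holding for every source sequence.
\begin{itemize}
\item[(a)] There is a receiver that satisfies \eqref{eq:anytime} for all
$j\le n$.
\item[(b)] For each pair $j\le n$, there is a measurement of the first $n$
undisturbed outputs that finds the first $\lfloor jR\rfloor$ bits with error
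probability at most $K2^{-\alpha_1(n-j)}$.
\end{itemize}
\end{theorem}

Before giving the proof, we state the consequence announced in the
introduction.

\begin{corollary}\label{cor:exact}
Suppose that the outputs of a channel are at least two linearly independent,
pairwise non-orthogonal pure states. Then, for $R_0<R<C$,
\[
\Ea(R)=\tE(R)=\max_p\max_{0\le u\le1}\frac{u}{1+u}\big[H_{1+u}(\sigma_p)-R\big]
<E_r(R),
\]
and $\Ea(R)$ is the unique solution of \eqref{eq:fixed}.
\end{corollary}

\begin{proof}
Since $R>\tC(1/2)$, the maximum defining $\tE(R)$ is attained at some
$s\le1/2$. Substituting $s=u/(1+u)$ in \eqref{eq:pure} gives the displayed
formula, and Theorems~\ref{thm:converse} and~\ref{thm:code}(a) show that it
equals $\Ea(R)$. The inequality $\alpha\ge\frac u{1+u}[H-R]$ is equivalent to
$\alpha\ge u[H-R-\alpha]$. So $\alpha\ge\tE(R)$ exactly when
$\alpha-E_r(R+\alpha)\ge0$, and the latter function of $\alpha$ is continuous
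and strictly increasing.
\end{proof}

\subsection{A random tree code}

Let $b$ be a large integer. By continuity, we may assume that $p$ is a type of
length $b$. Put $\sigma\equiv\sigma_p$, $s\equiv u/(1+u)\le1/2$, and
$M\equiv2^{\lceil bR\rceil+1}$. Label each non-root node of the infinite
$M$-ary tree with an independent, uniformly random word $\mathbf x$ of type
$p$. The corresponding output vector satisfies
\begin{equation}\label{eq:type}
\E\,|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf x}|\le\kappa_0\,
\sigma^{\otimes b},\qquad\kappa_0\equiv(b+1)^{|\cX|}.
\end{equation}

Let $\lambda_t$ run over the $\nu\le(b+1)^d$ distinct nonzero eigenvalues of
$\sigma^{\otimes b}$, with spectral projectors $\Pi_t$. By permutation
symmetry, $\pi_t\equiv\|\Pi_t\psi_{\mathbf x}\|^2$ is the same for all labels.
We ignore any $t$ with $\pi_t=0$. The unit vectors
$\varphi_{\mathbf x,t}\equiv\Pi_t\psi_{\mathbf x}/\sqrt{\pi_t}$ satisfy
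\[
\E\,|\varphi_{\mathbf x,t}\rangle\langle\varphi_{\mathbf x,t}|\le I/N_t,\qquad
N_t\equiv\pi_t/(\kappa_0\lambda_t).
\]
Since $\pi_t\le\kappa_0\lambda_t\Tr\Pi_t$ and $(1+u)(1-s)=1$, we have
\begin{equation}\label{eq:moment}
\sum_t\pi_tN_t^{-s}\le\kappa_0\sum_t\big(\lambda_t^{1+u}\Tr\Pi_t\big)^{1-s}
\le\kappa_0\nu\,2^{-bsH_{1+u}(\sigma)}.
\end{equation}

For a sequence $\mathbf t=(t_1,\ldots,t_\ell)$, put $S_0\equiv0$ and
$S_i\equiv\sum_{j\le i}\log(N_{t_j}/M)$. Call $\mathbf t$ a \emph{record} if
$S_\ell\ge S_i$ for all $0\le i\le\ell$. Fix a node $z$. For a node $y$ at
depth $i\le\ell$ below $z$, with labels $\mathbf x_1,\ldots,\mathbf x_i$ on the
path to it, let
$\phi_y\equiv\varphi_{\mathbf x_1,t_1}\otimes\cdots\otimes
\varphi_{\mathbf x_i,t_i}$. Define a matrix $O_{z,\mathbf t}$, indexed by the
nodes at depth $\ell$ below $z$, as follows. Its $(y,y')$ entry is
$\langle\phi_y|\phi_{y'}\rangle$ if $y$ and $y'$ lie under different children
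of $z$, and is zero otherwise.

We would like $O_{z,\mathbf t}$ to have no large negative eigenvalue once a few
nodes are deleted. Following the method of Bourgain and Tzafriri
\cite{BT91,Tro09}, we first bound
$\|O\|_{\infty\to1}\equiv\max|\sum_{y,y'}O_{yy'}c_yc'_{y'}|$, where the maximum
is over complex numbers of modulus at most one.

\begin{lemma}\label{lem:cross}
If $\mathbf t$ is a record of length $\ell$, then
$\E\|O_{z,\mathbf t}\|_{\infty\to1}\le144\cdot9^\ell M^\ell\,2^{-S_\ell/2}$.
\end{lemma}

\begin{proof}
Fix a set $A$ of children of $z$, and let $A_i$ be the set of nodes at depth
$i$ below $z$ that lie under $A$, with $A_0\equiv\{z\}$. Let $\mathcal H$ be
the output space of one block. Fix subspaces $V_0=\mathbb C$ and
$V_i\subseteq V_{i-1}\otimes\mathcal H$, with projectors $Q_i$. Define
$w_0\equiv1$ and
\[
w_i\equiv\E\sup_{h\in V_i,\ \|h\|\le1}\ \sum_{y\in A_i}|\langle h|\phi_y\rangle|.
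\]
We claim that
\begin{equation}\label{eq:rec}
w_i\le3MN_{t_i}^{-1/2}\,w_{i-1}
+4\Big(\sum_{y\in A_i}\E\|Q_i\phi_y\|^2\Big)^{1/2}.
\end{equation}
The supremum is at most twice the supremum of
$\sum_y|\mathrm{Re}\langle h|\phi_y\rangle|$. Condition on the labels at depths
less than $i$, so that the summands are independent. By symmetrization and the
contraction principle \cite{LT91}, the expected supremum of this sum is at most
\[
\sup_h\sum_{y\in A_i}\E|\langle h|\phi_y\rangle|
+2\,\E\Big\|\sum_{y\in A_i}\epsilon_yQ_i\phi_y\Big\|,
\]
where the $\epsilon_y$ are independent uniform signs. After averaging and
doubling, the second term gives the second term of \eqref{eq:rec}. The first is
at most
\[
MN_{t_i}^{-1/2}\sup_h\sum_{y\in A_{i-1}}\|(\langle\phi_y|\otimes I)h\|.
\]
Let $g$ be a standard complex Gaussian vector in $\mathcal H$, and put
$h_g\equiv(I\otimes\langle g|)h\in V_{i-1}$. Then $\E_g\|h_g\|\le1$ and
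$\|(\langle\phi_y|\otimes I)h\|=\frac2{\sqrt\pi}\E_g|\langle h_g|\phi_y\rangle|$.
The last supremum therefore has mean at most $\frac2{\sqrt\pi}w_{i-1}$. As
$4/\sqrt\pi<3$, this proves \eqref{eq:rec}.

We use \eqref{eq:rec} twice. If $V_i$ is the whole space, the sum in it is at
most $M^i$. Since $\mathbf t$ is a record, iteration gives
\begin{equation}\label{eq:w1}
w_\ell\le4M^{\ell/2}\sum_{i=0}^\ell3^{\ell-i}2^{-(S_\ell-S_i)/2}
\le6\cdot3^\ell M^{\ell/2}.
\end{equation}
If instead $\dim V_i\le M^i$, the sum is at most
$M^{2i}/(N_{t_1}\cdots N_{t_i})=M^i2^{-S_i}$, and iteration gives
\begin{equation}\label{eq:w2}
w_\ell\le6\cdot3^\ell M^{\ell/2}\,2^{-S_\ell/2}.
\end{equation}

The matrix $O_{z,\mathbf t}$ is four times the average, over uniformly random
sets $A$, of its part with rows under $A$ and columns under the complement
$A^c$. The $\infty\to1$ norm of this part is the supremum of
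$\sum_{y'\in(A^c)_\ell}|\langle h|\phi_{y'}\rangle|$ over
$h=\sum_{y\in A_\ell}c_y\phi_y$ with $|c_y|\le1$. Condition on the labels under
$A$, and apply \eqref{eq:w2} to $A^c$ with
$V_i=\operatorname{span}\{\phi_y:y\in A_i\}$. The remaining factor is the
largest possible $\|h\|$, whose mean is bounded by \eqref{eq:w1} by duality.
Multiplying the two bounds and the factor four proves the lemma.
\end{proof}

\subsection{Pruning the tree}

Put $\eta\equiv2^{-12}$ and $\kappa\equiv2592\nu/\eta$. Each node $z$
\emph{rejects} some of its descendants at each depth $\ell\ge1$, according to
two rules.

For the first rule, let $\mathbf t$ be a record of length $\ell$. By
semidefinite duality, the least trace of a real diagonal matrix $\Lambda$ with
$\Lambda+O_{z,\mathbf t}\ge0$ equals the maximum of $-\Tr O_{z,\mathbf t}Y$
over $Y\ge0$ with unit diagonal. By Grothendieck's inequality \cite{Pis12},
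this is at most $2\|O_{z,\mathbf t}\|_{\infty\to1}$. Choose an optimal
$\Lambda$. Its entries are non-negative because $O_{z,\mathbf t}$ has zero
diagonal. Reject $y$ if $\Lambda_{yy}>\kappa^\ell2^{-S_\ell/2}$ for some record
$\mathbf t$. By Lemma~\ref{lem:cross} and Markov's inequality, the expected
fraction rejected is at most $288(9\nu/\kappa)^\ell\le\eta^\ell$. On the nodes
that remain,
\begin{equation}\label{eq:lower}
O_{z,\mathbf t}\ge-\kappa^\ell\,2^{-S_\ell/2}I\qquad
\text{for every record $\mathbf t$ of length }\ell.
\end{equation}

The second rule is needed only for part (b). Let $\psi_y$ be the full output
vector on the path from $z$ to $y$. Let $\Pi^>$ project onto the eigenspaces of
$\sigma^{\otimes b\ell}$ with eigenvalue above $M^{-\ell}$. Define
\[
Z_z(y)\equiv\|\Pi^>\psi_y\|^2+\sum_{y'}
|\langle\psi_{y'}|(I-\Pi^>)|\psi_y\rangle|^2,
\]
where $y'$ runs over the nodes at depth $\ell$ under the other children of $z$.
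By independence and \eqref{eq:type}, its mean is at most
$\kappa_0^{2\ell}\sum_\lambda\lambda\min\{1,M^\ell\lambda\}$, with the sum over
the eigenvalues of $\sigma^{\otimes b\ell}$ counted with multiplicity. This is
at most $[\kappa_0^2M^u(\Tr\sigma^{1+u})^b]^\ell$, which for large $b$ is at
most $(\eta2^{-\alpha_1b})^\ell$. Reject $y$ if $Z_z(y)>2^{-\alpha_1b\ell}$.
The expected fraction rejected is again at most $\eta^\ell$.

\begin{lemma}\label{lem:prune}
For large $b$, there is a labeling with an infinite $(M/2)$-ary subtree,
containing the root, in which no node is rejected by an ancestor.
\end{lemma}

\begin{proof}
Give a node at depth $\ell\ge0$ below $z$ the weight $(8/M)^\ell$. Let $g(z)$
be the total weight of the nodes that $z$ rejects. Then
$\E g(z)\le2\sum_{\ell\ge1}(8\eta)^\ell\le32\eta$, so $g(z)>1/2$ has
probability at most $1/64$.

Call $z$ \emph{$0$-sound} if $g(z)\le1/2$. Call it \emph{$i$-sound} if it is
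$0$-sound and at least $3M/4$ of its children are $(i-1)$-sound. Different
children have independent subtrees. By induction, the probability of not being
$i$-sound is at most $1/64+2^M(1/32)^{M/4}\le1/32$, provided that $M\ge24$. So
for some labeling the root is \emph{sound}, meaning $i$-sound for all $i$. A
sound node has at least $3M/4$ sound children.

Let $h(z)$ be the total weight of the nodes at or below $z$ that are rejected
by a proper ancestor of $z$. It is zero at the root, and its average over the
children of $z$ is at most $[h(z)+g(z)]/8$. If $z$ is sound and $h(z)<1$, this
average is less than $3/16$. Hence at least $M/2$ children are sound and have
$h<1$. Continue from $M/2$ of them. A node with $h<1$ is not itself rejected.
\end{proof}

\subsection{The receiver}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
The sender walks down the subtree of Lemma~\ref{lem:prune}. In each block of
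$b$ channel uses, the bits that arrived during the previous block select a
child, and the sender transmits its label. The first $\lfloor jR\rfloor$ bits
are thus determined by the node at depth $\lceil j/b\rceil+1$. From now on, all
nodes belong to this subtree.

(a) Suppose that the receiver has just identified the sender's current node
$z$, and has emptied its quantum memory. Initially, $z$ is the root. The
receiver measures $\{\Pi_t\}$ on each new block. The outcomes $t_1,t_2,\ldots$
are independent with distribution $\pi$, whatever is sent.

We maintain the following invariant. Condition on $t_1,\ldots,t_\ell$. If the
sender is at the node $y$ at depth $\ell$ below $z$, then the branch with no
success since $z$ is a subnormalized vector $e_y$. The Gram matrix of these
vectors is
\begin{equation}\label{eq:gram}
\Gamma_\ell=a_\ell I+\sum_{i=0}^{\ell-1}a_iO_i^{(\ell)},\qquad
1=a_0\ge a_1\ge\cdots\ge a_\ell\ge0.
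\end{equation}
Here $O_i^{(\ell)}$ is the direct sum of the matrices
$O_{z',(t_{i+1},\ldots,t_\ell)}$ over the nodes $z'$ at depth $i$ below $z$.

When block $\ell$ has arrived and given the outcome $t_\ell$, each old vector
is tensored with $\varphi_{\mathbf x,t_\ell}$ for the label $\mathbf x$ of each
child. The Gram matrix is then the right side of \eqref{eq:gram} with
$a_{\ell-1}$ in place of $a_\ell$. If $(t_1,\ldots,t_\ell)$ is not a record,
set $a_\ell\equiv a_{\ell-1}$. If it is a record, set
\[
a_\ell\equiv\min\Big\{a_{\ell-1},\ \sum_{i=0}^{\ell-1}a_i\,\kappa^{\ell-i}\,
2^{-(S_\ell-S_i)/2}\Big\}.
\]
Then $\Gamma_\ell\ge0$. Indeed, if $a_\ell=a_{\ell-1}$, it is the current Gram
matrix. Otherwise positivity follows from \eqref{eq:lower}, because every final
part of a record is a record. Choose vectors $e_y$ with Gram matrix
$\Gamma_\ell$. The current vectors have the same Gram matrix as
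\[
e_y\oplus\sqrt{a_{\ell-1}-a_\ell}\;|y\rangle,
\]
where the $|y\rangle$ are orthonormal, so an isometry maps the former to the
latter. The receiver applies it and measures which summand is occupied. In the
second summand it reads $y$ without error and starts again. In the first, the
invariant holds.

We claim that $a_\ell\le(2\kappa)^\ell2^{-\max_{i\le\ell}S_i/2}$. This is
preserved at a step that is not a record. At a record, induction gives
$a_\ell\le\kappa^\ell2^{-S_\ell/2}\sum_{i<\ell}2^i$, which proves the claim.
Since $a_\ell\le1$ and $2s\le1$, the probability of $\ell$ blocks without a
success is
\[
\E a_\ell\le\E a_\ell^{2s}\le\Big[2\kappa M^s\sum_t\pi_tN_t^{-s}\Big]^\ell
\le2^{-\alpha b\ell}.
\]
The last step holds for large $b$ by \eqref{eq:moment}, because
$\alpha<s\Delta$ and $\kappa,\kappa_0,\nu$ are bounded by polynomials in $b$.

At any time, the probability that the latest success occurred exactly $\ell$
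blocks ago is therefore at most $2^{-\alpha b\ell}$. The receiver announces the
bits that it has identified, followed by zeros. An error among the first
$\lfloor jR\rfloor$ bits at time $n$ requires $\ell\ge(n-j)/b-3$. Summing over
such $\ell$ proves \eqref{eq:anytime}.

(b) Take $b$ so large that $\sum_{\ell\ge1}2^{-\alpha b\ell}\le1/2$. Started at
any node and stopped at any depth, the receiver of part (a) identifies the
current node $y$ unambiguously with probability at least $1/2$. Its measurement
operator for the outcome $y$ annihilates every other $\psi_{y'}$. Hence
\begin{equation}\label{eq:riesz}
\Big\|\sum_yc_y\psi_y\Big\|^2\ge\frac12\sum_y|c_y|^2
\qquad\text{for all coefficients }c_y.
\end{equation}

Now fix $j\le n$. We may assume that $\lceil j/b\rceil+1\le\lfloor n/b\rfloor$,
since the other cases are absorbed in $K$. For a node $z$ and a child $z'$, let
$Q_{z'}$ project the blocks after $z$ onto the span of the vectors $\psi_{y'}$,
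where $y'$ lies under $z'$ at depth $\lfloor n/b\rfloor$ from the root. By
\eqref{eq:riesz}, $Q_{z'}\le2\sum_{y'}|\psi_{y'}\rangle\langle\psi_{y'}|$.

Starting from the root, test the projectors of the children in turn, move to
the first child that is accepted, and stop at depth $\lceil j/b\rceil+1$. Let
$y$ be the true final node, and let $z$ be its ancestor $\ell$ levels above it.
The true child of $z$ accepts the undisturbed output with certainty. A wrong
child $z'$ accepts it with probability
\[
\|Q_{z'}\psi_y\|^2\le2\|\Pi^>\psi_y\|^2+2\|Q_{z'}(I-\Pi^>)\psi_y\|^2
\le4Z_z(y)\le4\cdot2^{-\alpha_1b\ell}.
\]
By the union bound \eqref{eq:gao}, the error probability is at most
$16M\sum_{\ell\ge(n-j)/b-3}2^{-\alpha_1b\ell}$, as required.
\end{proof}

\begin{remark}
By \eqref{eq:pure}, the exponent in part (b) can be brought arbitrarily close
to $E_r(R)$. Under the hypotheses of Corollary~\ref{cor:exact}, the resulting
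code has a good decoder for each time separately, yet no receiver performs that
well at all times. The loss is strict, although it becomes relatively small as
$R\to C$: if $u$ is optimal for $E_r(R)$, then $\Ea(R)\ge E_r(R)/(1+u)$, and
$u\to0$ in this limit.
\end{remark}

\begin{remark}
We have not shown that $\tE(R)$ is attainable when the outputs are mixed. The
receiver above relies on never accepting a wrong node, which is impossible for
full-rank outputs. Lower rates and channels outside \emph{(A)} and \emph{(B)}
also remain open, and we make no claim about the computational cost of the
receiver.
\end{remark}

\end{document}
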